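# KERNEL DENSITY ESTIMATION FOR LINEAR PROCESSES: SHARP BANDWIDTH CONDITIONS FOR ASYMPTOTIC NORMALITY UNDER SLOW COEFFICIENT DECAY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear processes whose coefficients are $O(r^{-\beta})$, $1<\beta<3/2$, and whose innovations have finite variance and an integrable characteristic function. Let the kernel be a compactly supported density with Fourier transform $O(u^{-2})$, and let $b_n\to0$, $nb_n\to\infty$. The kernel estimator, standardized by its own mean and variance, is asymptotically normal for all such processes, at all points of positive density, if and only if $\liminf nb_n^{(2-\beta)/(\beta-1)}>0$. Otherwise there is a process for which no normalization gives a normal limit. For bandwidths of order $n^{-1/5}$ the condition reads $\beta\ge7/6$. We also find the exact condition for innovations with $q$ moments, $2\le q<5-2\beta$, and the critical exponent for all larger $q$.

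*Key words and phrases:* Density estimation, linear process, bandwidth, central limit theorem, counterexample.

## 1. Introduction

For independent observations, a kernel density estimator is asymptotically normal once its bandwidth satisfies $b_n\to0$ and $nb_n\to\infty$. Chanda (1983) stated that nothing more is needed for linear processes. Hallin and Tran (1996) found gaps in his argument. They assumed innovations with finite variance and an integrable characteristic function, and coefficients $O(r^{-\beta})$ with $\beta>4$, and they proved asymptotic normality when

$$nb_n^{(2\beta+5)/(2\beta-5)}/\log\log n\to\infty .$$

They regarded a trade-off between bandwidth and coefficient decay as a feature of the problem.

Later work pointed the other way. Wu and Mielniczuk (2002) showed that $nb_n\to\infty$ suffices for all summable coefficients if the innovation density is Lipschitz. El Machkouri (2014) reached the same conclusion without a Lipschitz density when $\sum r^{5/2}|a_r|<\infty$. The results of Wang and Woodroofe (2014) for random fields require, in dimension one, Lipschitz densities and $\beta>3/2$. Non-normal limits are known under long memory (Wu and Mielniczuk (2002)) and under infinite variance (Honda (2009)). We know of no published example in which asymptotic normality fails with summable coefficients and the innovations of Hallin and Tran. We show that for those innovations the trade-off is real when $1<\beta<3/2$, and we determine it.

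The setting is as follows. We observe $X_1,\dots,X_n$, where $X_t=\sum_{r\ge0}a_rZ_{t-r}$, $a_0\ne0$, and the $Z_t$ are i.i.d. with mean zero. The marginal density $f$ is estimated by

$$f_n(x)=\frac1n\sum_{t=1}^nK_n(x-X_t),\qquad K_n(u)=b_n^{-1}K(u/b_n).$$

Let $\mathcal L(\beta,q)$, $q\ge2$, be the class of such processes for which $a_r=O(r^{-\beta})$, $E|Z_0|^q<\infty$, and $Z_0$ has an integrable characteristic function. Put

$$\theta=\theta(\beta,q)=\frac{q(2-\beta)}{q\beta-2},\qquad \theta_*=\frac{5-2\beta}{2\beta-1}.$$

Section 2 contains the assumptions and the main estimates. In Section 3 we prove asymptotic normality throughout $\mathcal L(\beta,q)$ when $q<5-2\beta$ and $\liminf nb_n^\theta>0$, under a mild smoothness condition on $K$. The normalization is by the true variance, which need not be of order $1/(nb_n)$.

Section 4 gives counterexamples for continuous kernels with compact support. They show that this bandwidth condition cannot be weakened at all. They also show that no moment assumption brings the exponent below $\theta_*$. Section 5 combines the two directions, treats the bandwidth $n^{-1/5}$, and gives a studentized limit theorem.

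The exponent has a simple meaning. The largest innovation can be of order $n^{1/q}$, and it can move about $(n^{1/q}/b_n)^{1/\beta}$ later observations by a full bandwidth. Our condition says that this number is at most of the order $(n/b_n)^{1/2}$ of the usual fluctuations of $nf_n(x)$.

The proof of normality starts from the decomposition of Wu and Mielniczuk (2002) into a martingale and a remainder. Here the remainder may dominate, and the order of its variance is unknown. We bound the fluctuations of its martingale square function by means of second differences. This is in the spirit of the second order Poincaré inequalities of Chatterjee (2009), and of the treatment of $m$-dependent arrays by Janson (2021). The effect of one large innovation on a bounded functional, which drives one of our counterexamples, is familiar under infinite variance (Surgailis (2002), Honda (2009)).

Throughout, $1<\beta<3/2$, $b=b_n\to0$ and $nb_n\to\infty$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities are meant for large $n$. We write $\hat h$ for the Fourier transform of $h$, and we always use continuous versions of densities.

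## 2. Preliminaries

ASSUMPTION 1. The kernel $K$ is a probability density, and $|u|K(u)$ and $u^2|\hat K(u)|$ are bounded.

ASSUMPTION 2. The process belongs to $\mathcal L(\beta,q)$, where $2\le q<5-2\beta$.

ASSUMPTION 3. $\liminf nb_n^{\theta}>0$.

Assumption 1 makes $K$ bounded and continuous. It holds for the Gaussian, triangular, Epanechnikov and biweight kernels. As functions of $q$, the quantity $q/(4-q)$ increases, $\theta$ decreases, and both equal $\theta_*$ at $q=5-2\beta$. Hence, for $2\le q<5-2\beta$,

$$1\le q/(4-q)<\theta_*<\theta. \tag{2.1}$$

Assumptions 1–3 are in force in Sections 2 and 3. Rescaling the innovations, we take $a_0=1$. Their density $g$ is bounded and uniformly continuous. Write $Y_t=X_t-Z_t$ and $\mathcal F_t=\sigma(Z_j:j\le t)$. Then $f(x)=Eg(x-Y_t)$.

Fix distinct points $x_1,\dots,x_k$ at which $f>0$. Let $e$ be a unit vector of $R^k$, and let $\gamma_1,\dots,\gamma_n\in[-1,1]$. Both may depend on $n$. We require that $\sum\gamma_t^2\ge cn$, and that $\gamma_t\neq\gamma_{t+1}$ for a bounded number of $t$. Define

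$$H(y)=\sum_{j=1}^ke_jK_n(x_j-y),\qquad G(y)=EH(y+Z_0),$$

$$m_t=\gamma_t\{H(X_t)-G(Y_t)\},\qquad R=\sum_{t=1}^n\gamma_t\{G(Y_t)-EG(Y_t)\}.$$

The $m_t$ are martingale differences, and

$$T\equiv\sum_{t=1}^n\gamma_t\{H(X_t)-EH(X_t)\}=\sum_{t=1}^nm_t+R. \tag{2.2}$$

Finally, set

$$\epsilon_n=\int\min(1,|bu|)\,|\hat g(u)|\,du,\qquad \ell=1+\epsilon_n^{1/2}/b,$$

$$L=\lceil(\ell n^{1/q})^{1/\beta}\rceil,\qquad \rho(u)=\min(1,\ell|u|).$$

LEMMA 2.1. (i) *For all $y,u,v$,*

$$|G(y)|\le C,\qquad |G(y+u)-G(y)|\le C\rho(u),$$

$$|G(y+u+v)-G(y+u)-G(y+v)+G(y)|\le C\rho(u)\rho(v).$$

(ii) *We have $\ell=o(1/b)$, $L\to\infty$, $L=o((n/b)^{1/2})$, and $L\le n^{2/q-\eta}$ for some $\eta>0$.*

PROOF. For $j=1,2$ we have $|u|^j|\hat K(u)|\le C\min(1,|u|)$. Fourier inversion gives $|G|\le C$ and $|G^{(j)}|\le Cb^{-j}\epsilon_n\le C\ell^j$, which implies (i).

By dominated convergence $\epsilon_n\to0$, so $\ell=o(1/b)$. Clearly $L\to\infty$. Since $q\beta>2$, Assumption 3 gives

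$$L^2b/n=o\big(b^{1-2/\beta}n^{2/(q\beta)-1}\big)=o\big((nb^\theta)^{2/(q\beta)-1}\big)=o(1).$$

Lastly, $(n/b)^{1/2}\le Cn^{(1+1/\theta)/2}$, and $(1+1/\theta)/2<2/q$ by (2.1). □

Divide the integers into blocks $B_i=((i-1)L,iL]$. Put $\zeta_i=(Z_j)_{j\in B_i}$ and $\mathcal G_i=\mathcal F_{iL}$. Block indices run over $-\infty<i\le\lceil n/L\rceil$. Let $\{Z_j'\}$ be an independent copy of $\{Z_j\}$, with blocks $\zeta_i'$. A superscript $(i)$ means that $\zeta_i$ is replaced by $\zeta_i'$. Define a random matrix $A$ by

$$A_{ti}=\rho(Y_t^{(i)}-Y_t),\qquad 1\le t\le n .$$

Its $i$th column depends only on $(\zeta_i,\zeta_i')$. We write $\|A\|$ for its Euclidean operator norm.

LEMMA 2.2. *There are $\Phi_i\ge0$ such that*

$$\sum_tA_{ti}\le CL+\Phi_i,\qquad \sum_iE\Phi_i^2\le CL^2 .$$

*Moreover, $E\|A\|^4\le CL^2$.*

PROOF. For $t\in B_h$, put $P_{ti}=\{\max(1,h-i-1)\}^{-\beta}$ if $i\le h$, and $P_{ti}=0$ otherwise. The row sums of $P$ are at most $C$, and its column sums are at most $CL$. Therefore $\|P\|^2\le CL$. Let $F_{ti}=(A_{ti}-P_{ti})_+$, which lies in $[0,1]$. We claim that

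$$EF_{ti}^2\le CP_{ti}^2L/n. \tag{2.3}$$

Only $i\le h-3$ needs attention, since otherwise $F_{ti}=0$. For such $i$ we have $F_{ti}\le P_{ti}(|\xi|-1)_+$, where

$$\xi=\sum_{j\in B_i}\alpha_j(Z_j'-Z_j),\qquad \alpha_j=\frac{\ell a_{t-j}}{P_{ti}},\qquad |\alpha_j|\le C\ell L^{-\beta}\le Cn^{-1/q}.$$

Write $\xi=\xi_1+\xi_2$, where $\xi_1$ collects the terms with $|Z_j'-Z_j|\le n^{1/q}$. Both parts are sums of independent symmetric variables. First,

$$E\xi_2^2\le CLn^{-2/q}n^{(2-q)/q}=CL/n.$$

Next, Rosenthal's inequality with $p=\max(4,2/\eta)$ gives

$$E|\xi_1|^p\le C(Ln^{-2/q})^{p/2}+CLn^{-p/q}n^{(p-q)/q}\le CL/n.$$

Since $(|\xi|-1)_+\le|\xi_1|^{p/2}+|\xi_2|$, (2.3) follows.

Put $\Phi_i=\sum_tF_{ti}$. By (2.3) and Minkowski's inequality,

$$\sum_iE\Phi_i^2\le\frac{CL}{n}\sum_i\Big(\sum_tP_{ti}\Big)^2\le\frac{CL^2}{n}\sum_{t,i}P_{ti}\le CL^2 .$$

Let $\Xi=\sum_{t,i}F_{ti}^2$. Then $E\Xi\le CL$ by (2.3). The columns of $F$ are independent and $\sum_tF_{ti}^2\le\Phi_i$, so $\operatorname{Var}\Xi\le CL^2$. Since $0\le A\le P+F$ entrywise, $\|A\|\le\|P\|+\Xi^{1/2}$. This proves the last assertion. □

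Let $D_i=E(R\mid\mathcal G_i)-E(R\mid\mathcal G_{i-1})$. Then $R=\sum_iD_i$ in mean square.

LEMMA 2.3. *For some constant $C_0$,*

$$\sum_iE\big[D_i^2\,1(|D_i|>C_0L)\big]\le CL^2, \tag{2.4}$$

$$E\Big|\sum_iE(D_i^2\mid\mathcal G_{i-1})-ER^2\Big|\le CL^2+CL(ER^2)^{1/2}. \tag{2.5}$$

PROOF. Let $\bar A$ be the conditional expectation of $A$ given $\{Z_j\}$, so that $\bar A_{ti}=E(A_{ti}\mid\zeta_i)$. Since $D_i=E(R-R^{(i)}\mid\mathcal G_i)$, Lemma 2.1 gives $|D_i|\le C\sum_t\bar A_{ti}$. By Lemma 2.2 and Jensen's inequality,

$$\sum_iE(|D_i|-C_0L/2)_+^2\le CL^2$$

for a suitable $C_0$. This yields (2.4), and also $E\sup_iD_i^2\le CL^2$.

Put $V=(\sum_iD_i^2)^{1/2}$. We use the Efron–Stein inequality in the form

$$\operatorname{Var}V\le\sum_jE(V-V^{(j)})_+^2$$

(Boucheron *et al.* (2013), Theorem 3.1). It extends to countably many independent variables by martingale convergence.

For $i<j$ we have $D_i^{(j)}=D_i$. For $i>j$, Lemma 2.1 gives

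$$|D_i-D_i^{(j)}|=\big|E(R-R^{(i)}-R^{(j)}+R^{(i)(j)}\mid\mathcal G_i,\zeta_j')\big|\le C\sum_t\bar A_{ti}A_{tj}.$$

On $\{V>0\}$, let $u$ be the unit vector with coordinates $u_i=|D_i|/V$. From

$$V^2-(V^{(j)})^2\le D_j^2+2\sum_{i>j}|D_i|\,|D_i-D_i^{(j)}|$$

we obtain

$$(V-V^{(j)})_+\le u_j|D_j|+C(A^{\mathsf T}\bar Au)_j .$$

The left side vanishes on $\{V=0\}$. We square, sum over $j$, and use $E\|\bar A\|^4\le E\|A\|^4$ to get

$$\operatorname{Var}V\le2E\sup_jD_j^2+CE\big(\|A\|^2\|\bar A\|^2\big)\le CL^2 .$$

As $EV^2=ER^2$, it follows that

$$E|V^2-ER^2|\le3(ER^2\operatorname{Var}V)^{1/2}\le CL(ER^2)^{1/2}.$$

It remains to bound $\sum_i\{D_i^2-E(D_i^2\mid\mathcal G_{i-1})\}$. Split $D_i^2$ according to whether $|D_i|\le C_0L$. The bounded parts give a martingale with variance at most $C_0^2L^2ER^2$. By (2.4), the other parts contribute at most $CL^2$ in mean absolute value. This proves (2.5). □

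## 3. Asymptotic normality: sufficiency

Define

$$M_i=\sum_{t\in B_i\cap[1,n]}m_t,\qquad \tau_n^2=\frac1b\sum_{t=1}^n\gamma_t^2\sum_{j=1}^ke_j^2f(x_j)\int K^2 .$$

Note that $cn/b\le\tau_n^2\le Cn/b$.

LEMMA 3.1. *We have*

$$E\Big|\sum_iE(M_i^2\mid\mathcal G_{i-1})-\tau_n^2\Big|=o(n/b), \tag{3.1}$$

$$\sum_iEM_i^4=o(n^2/b^2), \tag{3.2}$$

$$\sum_iE\big|E(M_iD_i\mid\mathcal G_{i-1})\big|=o(n/b). \tag{3.3}$$

PROOF. The density $g$ is bounded and uniformly continuous, and $\int K(u)K(u+s)\,du\to0$ as $|s|\to\infty$. Hence, with a uniform error term,

$$bE(m_t^2\mid\mathcal F_{t-1})=\gamma_t^2\sum_je_j^2g(x_j-Y_t)\int K^2+o(1).$$

By the mean ergodic theorem, $E|\sum_{t\in B_i}\{g(x_j-Y_t)-f(x_j)\}|=o(L)$. Only a bounded number of the blocks meeting $[1,n]$ are incomplete or contain a change of $\gamma_t$. They contribute $O(L/b)=o(n/b)$. This proves (3.1).

We have $|m_t|\le C/b$ and $E(m_t^2\mid\mathcal F_{t-1})\le C/b$. Rosenthal's inequality for martingales gives $EM_i^4\le C(L^2b^{-2}+Lb^{-3})$. Then (3.2) follows from $L/n\to0$ and $nb\to\infty$.

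Let $d_t=E(R\mid\mathcal F_t)-E(R\mid\mathcal F_{t-1})$. By Lemma 2.1,

$$|d_t|\le C\ell(1+|Z_t|)\sum_{s=\max(1,t+1)}^n|a_{s-t}|\le C\ell(1+|Z_t|). \tag{3.4}$$

We also have $|Z_t|\le|x_j-X_t|+|x_j|+|Y_t|$, $|u|K_n(u)\le C$, and $E(K_n(x_j-X_t)\mid\mathcal F_{t-1})\le C$. Together these give $E[|m_t|(1+|Z_t|)]\le C$. By orthogonality of martingale differences, the sum in (3.3) is at most

$$\sum_{t=1}^nE|m_td_t|\le Cn\ell=o(n/b).\qquad\square$$

LEMMA 3.2. *Let $s_n^2=ET^2$. Then $s_n^2\sim\tau_n^2+ER^2$, and $T/s_n\xrightarrow{d}N(0,1)$.*

PROOF. By (2.2), $T=\sum_i(M_i+D_i)$. Since $L=o(\tau_n)$, relations (2.5), (3.1) and (3.3) give

$$E\Big|\sum_iE\big((M_i+D_i)^2\mid\mathcal G_{i-1}\big)-\tau_n^2-ER^2\Big|=o(\tau_n^2+ER^2).$$

This proves the first assertion. It also shows that the conditional variance of $T/s_n$ tends to one in probability.

The arrays $M_i/s_n$ and $D_i/s_n$ satisfy Lindeberg's condition, by (3.2) and (2.4) respectively. So does their sum. For each $n$, discard a tail $i<-i_n$ whose variance is $o(s_n^2)$. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1, with constant limiting variance) now applies. □

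THEOREM 3.1. *Suppose Assumptions 1–3 hold, and let $x_1,\dots,x_k$ be distinct points at which $f>0$. The covariance matrix $\boldsymbol C_n$ of $(f_n(x_1),\dots,f_n(x_k))'$ is nonsingular for large $n$, and*

$$\boldsymbol C_n^{-1/2}\big(f_n(x_1)-Ef_n(x_1),\dots,f_n(x_k)-Ef_n(x_k)\big)'\xrightarrow{d}N(\boldsymbol 0,\boldsymbol I).$$

PROOF. Take $\gamma_t=1$. Lemma 3.2 holds for every sequence of unit vectors $e$, so the least eigenvalue of $\boldsymbol C_n$ is at least $c/(nb)$. Given a unit vector $u$, apply the lemma with $e$ proportional to $\boldsymbol C_n^{-1/2}u$. The Cramér–Wold device completes the proof. □

## 4. Asymptotic normality: necessity

In this section $K$ is any continuous density with compact support. Multiplying $b_n$ by a constant, we may assume that the support lies in $[-1,1]$. We shall construct processes with the following property.

**(N)** The density $f$ is positive everywhere, and there are no constants $\mu_n$ and $\sigma_n>0$ for which $(f_n(0)-\mu_n)/\sigma_n$ converges in law to a continuous distribution.

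Call a random variable $\xi$ *$k$-split* if, for some $y$ and some $h>0$,

$$P(|\xi-y|<h)>1/4,\qquad P(\xi>y+kh)>1/4 .$$

Let $\varphi$ be the standard normal density. A *finite model* consists of coefficients $a_0=1,a_1,\dots,a_m$, followed by zeros, and an innovation density $g$, subject to two conditions.

(F1) We have $0<a_r\le r^{-\beta}$ for $1\le r\le m$, and $\sum_{r=0}^m a_r<2$. The number $Q=1/a_m$ is a power of two, and $Qa_0,\dots,Qa_m$ are integers with an odd sum.

(F2) The density $g$ is symmetric and Lipschitz, $\hat g$ is integrable, $\int e^{z^2/4}g(z)\,dz<\infty$, and $\inf g/\varphi>1/2$.

Gaussian white noise is a finite model. Let $\omega(z)$ be either $e^{z^2/4}$ or $1+|z|^q$. We measure the distance between two models by

$$\sum_r|a_r-a_r^\circ|+\int|\hat g-\hat g^\circ|+\int\omega|g-g^\circ| .$$

LEMMA 4.1. *Suppose that, for each $k$, every neighborhood of every finite model contains a finite model under which $f_n(0)$ is $k$-split for some $n\ge k$. Then there is a linear process with property* (N) *such that $a_0=1$, $0\le a_r\le r^{-\beta}$ for $r\geq1$, $g$ is symmetric, $\hat g$ is integrable and $\int\omega g<\infty$.*

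PROOF. If a sequence of models converges to a finite model, the innovations can be coupled so that they converge in mean. Then each $X_t$ converges in mean, and $f_n(0)$ converges in law for fixed $n$. By the portmanteau theorem, if $f_n(0)$ is $k$-split under a finite model, it is $k$-split on a closed ball around that model.

We can therefore choose nested closed balls, centered at finite models and with radii tending to zero, such that $f_{n_k}(0)$ is $k$-split throughout the $k$th ball, with $n_k\ge k$. The centers converge to a model that lies in all the balls. Its coefficients and innovations have the stated properties. Also $g\ge\varphi/2$, so $f>0$.

Suppose $\xi_k=(f_{n_k}(0)-\mu_{n_k})/\sigma_{n_k}$ had a continuous limit law. Each $\xi_k$ is $k$-split, with constants $y_k,h_k$ say. Continuity of the limit forces $\liminf h_k>0$. So $\xi_k$ puts mass greater than $1/4$ on each side of an interval of length $(k-1)h_k\to\infty$. This contradicts tightness. □

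We now fix a finite model $(a_0,\dots,a_m;g_0)$ and perturb it in a way that depends on $n$. Constants may depend on the fixed model.

Let $U,U_0,\dots,U_m$ be independent, with the symmetric triangular density on $[-1/2,1/2]$. The variable $U^*=\sum_{r\le m}a_rU_r$ satisfies $|U^*|\le1$. Its density is continuous and positive at zero. Fix $\Gamma\ge1$ such that this density is bounded away from zero on $[-2/\Gamma,2/\Gamma]$, and put $w=\Gamma b$.

Given $4w\le v\le\bar v$ with $\bar v\to0$, let $J=\lfloor1/(4Q\bar v)\rfloor$. Put $I=2(\nu-\nu')+\varepsilon$, where $\nu,\nu'$ are uniform on $\{1,\dots,J\}$, $\varepsilon$ is a symmetric sign, and all variables are independent. Let $g_1$ be the density of

$$QvI+wU .$$

It is symmetric, Lipschitz and supported in $[-1,1]$. Its graph is a comb with teeth of width $w$. With independent copies $I_r$ of $I$, define

$$S=v\sum_{r\le m}Qa_rI_r+wU^*,\qquad \Psi(y)=EK_n(-S-y)\ge0 .$$

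LEMMA 4.2. *Uniformly in $v$, the following hold.*

(i) $\int|\hat g_1|\le C\bar v/b$.

(ii) $\Psi(y)=0$ *if* $|y|\le v-2w$.

(iii) $\Psi(y)\ge c$ *if* $\big||y|-v\big|\le b$.

PROOF. We have $|\hat g_1(u)|\le C|Ee^{2iQvu\nu}|^2/(1+w^2u^2)$. The squared modulus has period $\pi/(Qv)\le1/w$, and its mean over a period is $1/J$. So the integral is at most $C/(Jw)$, which gives (i).

By (F1), $\sum Qa_rI_r$ is odd. Hence $|S|\ge v-w$, which gives (ii).

Each odd integer of modulus at most $J$ is taken by $I$ with probability at least $1/(2J)$. So, with probability at least $c$, we have $|I_r|\le J/(4Q)$ for all $r<m$. In that case $\sum_{r<m}Qa_rI_r$ is an even integer of modulus at most $J/2$. Since $Qa_m=1$, the full sum takes each of the values $\pm1$ with probability at least $c/J$. By the choice of $\Gamma$, the density of $S$ is at least $c/(Jw)\ge c$ within distance $2b$ of $\pm v$. This gives (iii). □

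We extend the coefficients by setting $a_{m+1}=\dots=a_{m+N}=\lambda$. Here $N$ is odd, $1/\lambda$ is a power of two, and

$$\lambda N^\beta\to0. \tag{4.1}$$

Then (F1) holds for large $n$, and the new coefficients have sum $\lambda N\to0$. Write

$$W_t=\lambda\sum_{r=m+1}^{m+N}Z_{t-r},\qquad W^*=\max_{1\le t\le n}|W_t| .$$

LEMMA 4.3. *Let $n\to\infty$ along a subsequence on which* (4.1) *holds. Let the innovation density be $g=(1-\delta)g_*+\delta g_1$, where $g_*$ is a symmetric density. Suppose that $\sup g$, $\int z^2g(z)\,dz$ and the Lipschitz constant of $g_*$ stay bounded. Suppose also that*

$$P(W^*\le v-2w)\ge1/3, \tag{4.2}$$

$$P\Big(\big||W_t|-v\big|\le b\ \text{ for at least }N'\text{ values of }t\in[1,n]\Big)\ge1/3, \tag{4.3}$$

*where $\delta^{m+1}N'(b/n)^{1/2}\to\infty$. Then, for each $k$, $f_n(0)$ is eventually $k$-split.*

PROOF. Label each of $Z_t,\dots,Z_{t-m}$ by the mixture component from which it is drawn. If all labels are $g_1$, then $X_t-W_t$ has the law of $S$. Otherwise its conditional density has Lipschitz constant at most $C$. Therefore

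$$E(K_n(-X_t)\mid\mathcal F_{t-m-1})=\Theta(W_t)+\delta^{m+1}\Psi(W_t),$$

where $\Theta$ has Lipschitz constant at most $C$.

The variables $K_n(-X_t)-E(K_n(-X_t)\mid\mathcal F_{t-m-1})$ have variance at most $C/b$, and they are uncorrelated at lags greater than $m$. The Efron–Stein inequality and $\sum a_r<2$ give $\operatorname{Var}\sum_t\Theta(W_t)\le Cn$. Hence, for a constant $y_n$,

$$nf_n(0)=y_n+r_n+\delta^{m+1}\sum_{t=1}^n\Psi(W_t),\qquad Er_n^2\le Cn/b. \tag{4.4}$$

Choose $h=C(n/b)^{1/2}$ so that $P(|r_n|\ge h)<1/12$. By Lemma 4.2, the last term of (4.4) vanishes on the event in (4.2). On the event in (4.3) it eventually exceeds $(k+1)h$. □

In the first example, $W_t$ reaches a tooth of the comb through a rare accumulation of ordinary innovations.

THEOREM 4.1. *Let $K$ be a continuous density with compact support. If $\liminf nb_n^{\theta'}<\infty$ for some $\theta'<\theta_*$, then there is a process in $\mathcal L(\beta,2)$ with $E\exp(Z_0^2/4)<\infty$ and property* (N).

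PROOF. We verify the hypothesis of Lemma 4.1 with $\omega(z)=e^{z^2/4}$. Work along a subsequence on which $n\le Cb^{-\theta'}$. Put $\Lambda=\log(nb)$, so that $\Lambda\to\infty$ and $\Lambda\le C\log(1/b)$. Since $(\beta-\frac12)(1+\theta_*)/2=1$, we can fix $\alpha\in(0,1/2)$ with

$$(\beta-\tfrac12)\{(1+\theta')/2+\alpha\theta'\}<1. \tag{4.5}$$

Choose $N$ odd and $1/\lambda$ a power of two such that

$$N\sim(n/b)^{1/2}(nb)^\alpha,\qquad b\Lambda\le\lambda N^{1/2}<2b\Lambda .$$

Then $\lambda N^\beta\le2b\Lambda N^{\beta-1/2}$, so (4.1) follows from (4.5). Also $n/N\to\infty$. Set

$$N'=\lfloor N/\Lambda^4\rfloor,\qquad \bar v=b\Lambda^2,\qquad \delta=\Lambda^{-3},\qquad g=(1-\delta)g_0+\delta g_1 .$$

We have $\delta^{m+1}N'(b/n)^{1/2}\sim e^{\alpha\Lambda}\Lambda^{-3m-7}\to\infty$ and $n/N'\le e^\Lambda$. The perturbed models are finite models, and by Lemma 4.2(i) they tend to the fixed one. It remains to find $v\in[4w,\bar v]$ satisfying (4.2) and (4.3). The innovations are uniformly sub-Gaussian, and all estimates below are uniform in $v$.

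*Oscillation.* If $|s-t|\le N'$, then $(W_s-W_t)/\lambda$ is a difference of two sums of at most $N'$ consecutive innovations. Cover the relevant indices by $O(n/N')$ intervals of length $N'$, and apply Lévy's maximal inequality on each. Outside an event of probability at most

$$Ce^\Lambda\exp\{-cb^2/(\lambda^2N')\}\le Ce^{\Lambda-c\Lambda^2}\to0,$$

we have

$$|W_s-W_t|\le b/2\quad\text{whenever } s,t\in[1,n],\ |s-t|\le N'. \tag{4.6}$$

Let $W^{**}$ be the maximum of $|W_t|$ over the multiples $t$ of $N'$ in $[1,n]$. Under (4.6), $0\le W^*-W^{**}\le b/2$. A union bound gives $P(W^{**}>\bar v/2)\le Ce^{\Lambda-c\Lambda^2}$. Thus $P(W^*\le\bar v)\to1$.

*Anti-concentration.* We use Nazarov's inequality (Chernozhukov *et al.* (2017), Lemma A.1). If $p\ge3$ jointly Gaussian variables have arbitrary means and variances at least $1/4$, their maximum lies in any given interval of length $h$ with probability at most $Ch(\log p)^{1/2}$.

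Since $g\ge\varphi/2$, each innovation can be generated by first tossing a fair coin and drawing from $\varphi$ on heads. Condition on the coins and on the innovations drawn on tails. With probability at least $1-e^{\Lambda-cN}\to1$, each $W_t$ entering $W^{**}$ contains at least $N/4$ Gaussian innovations. We apply the inequality to the corresponding variables $\pm W_t/(\lambda N^{1/2})$, with $h=O(1/\Lambda)$ and $\log p=O(\Lambda)$. Together with (4.6), this gives

$$\sup_yP(y-4w\le W^*\le y)\to0. \tag{4.7}$$

*Choice of $v$.* For fixed $n$, $P(W^*\le v)$ is a continuous function of $v$. Indeed, $g$ depends continuously on $v$ in total variation, only finitely many innovations are involved, and $W^*$ has no atoms. The probability tends to zero at $v=4w$, by (4.7), and to one at $v=\bar v$. Choose $v$ so that it equals $1/2$. Then (4.2) follows from (4.7).

The variables $W_1,W_{1+N},\dots$ are i.i.d., so $P(|W_1|\le v)^{\lfloor n/N\rfloor}\ge1/2$. Hence $P(|W_1|\le v)\to1$. With probability tending to $1/2$, therefore, (4.6) holds and $|W_{t-1}|\le v<|W_t|$ for some $t\in[2,n]$. In that case $\big||W_s|-v\big|\le b$ for all $s\in[1,n]$ with $|s-t|\le N'$. This proves (4.3), and Lemmas 4.3 and 4.1 apply. □

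In the second example, a single large innovation moves $W_t$ onto a tooth.

THEOREM 4.2. *Let $K$ be a continuous density with compact support, and let $2\le q<5-2\beta$. If $\liminf nb_n^\theta=0$, then some process in $\mathcal L(\beta,q)$ has property* (N).

PROOF. By (2.1) we can fix $\theta'$ with $q/(4-q)<\theta'<\theta_*$. If $\liminf nb^{\theta'}<\infty$, Theorem 4.1 applies. So assume $nb^{\theta'}\to\infty$. Then, for some $\eta>0$,

$$(n/b)^{1/2}\le n^{2/q-\eta}. \tag{4.8}$$

We verify the hypothesis of Lemma 4.1 with $\omega(z)=1+|z|^q$, working along a subsequence on which $nb^\theta\to0$.

Take $v=\bar v=4w$, and fix a small $\delta>0$. Choose the power of two $1/\lambda$ so that $z_n=v/\lambda$ satisfies $\delta n^{1/q}/2<z_n\le\delta n^{1/q}$. Let $g_2$ be the density of $z_n\varepsilon+U$, and put

$$g=(1-\delta-1/n)g_0+\delta g_1+g_2/n .$$

This density satisfies (F2) and the boundedness conditions of Lemma 4.3. By Lemma 4.2(i) and $z_n^q/n\le\delta^q$, its distance from $g_0$ is at most $C\delta+o(1)$, where $C$ does not depend on $\delta$. For fixed $\delta$,

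$$\lambda(n/b)^{\beta/2}=O\big(b^{1-\beta/2}n^{\beta/2-1/q}\big)=O\big((nb^\theta)^{\beta/2-1/q}\big)\to0 .$$

We can therefore choose an odd $N\le(n/b)^{1/2}\log n$ that satisfies both (4.1) and $N(b/n)^{1/2}\to\infty$. By (4.8), $N=o(n)$ and $N^{1/2}\log n=o(z_n)$.

Call an innovation drawn from $g_2$ a jump. Condition on the positions and signs of the jumps. Then $W_t$ is $v$ times the sum of the signs of the jumps it contains, plus a remainder. The remainder is $\lambda$ times a sum of $N$ independent, symmetric, uniformly sub-Gaussian variables. With probability tending to one, all $n$ remainders have modulus at most

$$\lambda N^{1/2}\log n=vN^{1/2}(\log n)/z_n=o(b).$$

There are $n+N-1$ innovations entering $W_1,\dots,W_n$. With probability tending to $1/e>1/3$, none of them is a jump, and then $W^*=o(b)$. With probability tending to $1/e$, exactly one is a jump and it enters $N$ of the variables $W_1,\dots,W_n$. Each of these then has modulus $v+o(b)$. So (4.2) and (4.3) hold with $N'=N$. Since $\delta$ may be arbitrarily small, Lemmas 4.3 and 4.1 finish the proof. □

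*Remark* 4.1. The true variance is needed in Theorem 3.1. For every bandwidth sequence, some process in $\mathcal L(\beta,q)$ has $\limsup nb_n\operatorname{Var}f_n(0)=\infty$.

To see this, take $v=\bar v=4w$ and $g=(1-\delta)g_0+\delta g_1$, with $\delta$ small and fixed. Choose an odd $N\le n$ with $Nb\to\infty$ and $bN^{\beta-1/2}\to0$, and let $b\le\lambda N^{1/2}<2b$. The Berry–Esseen theorem and Lemma 4.2 give $\operatorname{Var}\Psi(W_1)\ge c$. The density $g_1$, and hence $\Psi$, has Lipschitz constant at most $4/(Jw^2)\le C/b$. Since $E(W_s-W_t)^2\le Cb^2|s-t|/N$, the covariance of $\Psi(W_s)$ and $\Psi(W_t)$ is at least $c$ for $|s-t|\le cN$. It is never negative, because $W_s$ and $W_t$ are i.i.d. given their common innovations. By (4.4), $nb\operatorname{Var}f_n(0)\ge cNb\to\infty$. The property $nb_n\operatorname{Var}f_n(0)>k$ persists under small perturbations, so the nested-ball argument of Lemma 4.1 applies.

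## 5. The exact condition, the usual bandwidth and studentization

Say that *normality holds throughout* $\mathcal L(\beta,q)$ if

$$\{f_n(x)-Ef_n(x)\}/\{\operatorname{Var}f_n(x)\}^{1/2}\xrightarrow{d}N(0,1)$$

for every process in the class and every $x$ with $f(x)>0$.

THEOREM 5.1. *Let $1<\beta<3/2$, $b_n\to0$ and $nb_n\to\infty$. Let $K$ satisfy Assumption 1 and have compact support.*

(i) *If $2\le q<5-2\beta$, normality holds throughout $\mathcal L(\beta,q)$ if and only if*

$$\liminf nb_n^{q(2-\beta)/(q\beta-2)}>0 .$$

(ii) *If $q\ge5-2\beta$, it holds when $\liminf nb_n^{\theta'}>0$ for some $\theta'>\theta_*$. It fails when $\liminf nb_n^{\theta'}<\infty$ for some $\theta'<\theta_*$.*

(iii) *If $b_n\sim cn^{-1/5}$ and $q\ge2$, it holds if and only if $\beta\ge(q+5)/(3q)$.*

PROOF. Part (i) combines Theorems 3.1 and 4.2. The negative half of (ii) is Theorem 4.1. For the positive half, apply Theorem 3.1 with a moment order $q'<5-2\beta$ for which $\theta(\beta,q')\le\theta'$.

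The inequality in (iii) is equivalent to $\theta(\beta,q)\le5$. For $q<5-2\beta$ the claim follows from (i). For larger $q$ we have $\theta(\beta,q)\le\theta_*<3$, so the inequality holds and (ii) gives normality. □

Thus, at the bandwidth order recommended by Hallin and Tran and with their hypothesis on the innovations, asymptotic normality persists down to $\beta=7/6$ inclusive, and no further.

The unknown variance can be removed by the classical method of batch means (compare Ibragimov and Müller (2010)). Fix $k\ge2$, and form $k$ consecutive batches of $\lfloor n/k\rfloor$ observations. Compute the kernel estimator at $x$ from each batch, with bandwidth $b_n$. Let $\bar f_n$ and $\hat\sigma_n^2$ be the sample mean and the unbiased sample variance of these $k$ values.

THEOREM 5.2. *Suppose Assumptions 1–3 hold with $q=2$, and $f(x)>0$. Then $k^{1/2}\{\bar f_n-Ef_n(x)\}/\hat\sigma_n$ converges in law to Student's distribution with $k-1$ degrees of freedom.*

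PROOF. Let $T_j$ be the sum of $K_n(x-X_t)-Ef_n(x)$ over the $j$th batch. By Lemma 3.2, the common variance $s^2$ of the $T_j$ is at least $cn/b$. By (3.4),

$$E\{E(T_1\mid\mathcal F_0)^2\}\le C\ell^2\sum_{j\ge0}\Big(\sum_{t=1}^n(t+j)^{-\beta}\Big)^2\le C\ell^2n^{3-2\beta}.$$

Assumption 3 gives $n^{2\beta-2}\ge cb^{-(4-2\beta)}\ge c/b$, so this bound is $o(n/b)$. Stationarity and the Cauchy–Schwarz inequality then give $ET_iT_j=o(s^2)$ for $i\ne j$. Applying Lemma 3.2 with weights $\gamma_t$ that are constant on batches, we get $(T_1,\dots,T_k)/s\xrightarrow{d}N(\boldsymbol 0,\boldsymbol I)$. The continuous mapping theorem completes the proof. □

*Remark* 5.1. We have not settled the boundary case in Theorem 5.1(ii), or necessity for kernels with unbounded support. The marginal densities in our counterexamples are continuous and positive, and we claim no further smoothness for them. We do not know the exact condition when $f$ is also required to be Lipschitz.
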